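# All nontrivial graph $p$-Laplacian eigenpairs as limiting saddle points of the spectral energy functions, for $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral energy functions $\mathcal E_{p,k}$ of Deidda, Segala and Putti. For $p>2$, these authors proved that a differentiable saddle point of $\mathcal E_{p,k}$ yields a graph $p$-Laplacian eigenpair, and they obtained existence and uniqueness for $k=1$. We complete this correspondence on every connected graph and for every $p\in(1,\infty)\setminus\{2\}$, using limits of points at which the relative gradient tends to zero. These limiting saddle points give exactly the eigenpairs with positive eigenvalue. The $k$-th energy function has one corresponding to the $k$-th homological variational eigenvalue, whenever that eigenvalue is positive. Every other one lies within $\beta$ positions of it in the variational spectrum, where $\beta$ is the cycle rank of the interior graph. For almost all edge weights, all limiting saddle points are ordinary nondegenerate critical points. The saddle level is unique for all indices and all weights if and only if the interior graph is a tree. Finally, at a smooth saddle point with positive weights, the eigenvalues of the linearized gradient flow depend only on $p$. This gives local convergence of the Euler scheme, with a sharp step size threshold, and a quadratically convergent cycle of four steps.

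## 1. Introduction

The eigenpairs of the graph $p$-Laplacian are the critical values and points of the Rayleigh quotient
$$\mathcal R_p(f)=\frac{\|\nabla f\|_p^p}{\|f\|_p^p}.$$
They describe Cheeger cuts as $p\to1$ and packing radii as $p\to\infty$, which explains their use in clustering and partitioning [7, 15]. On a graph with $N$ internal nodes, min-max methods select $N$ variational eigenvalues. These exhaust the spectrum of a forest [5], but not that of a general graph [1, 18]. Colbrook [4] recently proved that the spectrum is always finite, although it can be exponentially large.

Computing the higher eigenpairs, and locating them in the variational spectrum, remain difficult. Available approaches include self-consistent field iterations [17] and graph surgery [2]. For $p>2$, Deidda, Segala and Putti [6] introduced energy functions $\mathcal E_{p,k}$ of edge and node weights, built from the $k$-th eigenvalue of a linear weighted Laplacian. Their Theorem 4.1 states that a differentiable saddle point of $\mathcal E_{p,k}$ gives an eigenpair of Morse index $k-1$. Their Theorem 4.2 states that $\mathcal E_{p,1}$ has a unique max-min point, possibly nondifferentiable, which gives the ground state. For $k>1$ they leave open the existence and uniqueness of saddle points, the treatment of multiple linear eigenvalues, and the position of the computed eigenvalue in the spectrum. They also list the range $1<p<2$ and the convergence of their scheme as open problems.

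In this work we address these questions for $p\in(1,\infty)\setminus\{2\}$ and positive eigenvalues. The max-min principle does not extend to $k=2$, even on a path (Remark 4.7). We therefore use *limiting saddle points*: limits of points of differentiability at which the relative gradient tends to zero. They include the differentiable saddle points of [6]. We prove that each of them comes from an eigenpair and that every eigenpair arises in this way, however degenerate it is. Moreover, $\mathcal E_{p,k}$ always captures the variational eigenvalue $\Lambda_k$ defined through $\mathbb Z_2$-homology. Any eigenvalue that it captures lies in $[\Lambda_{k-\beta},\Lambda_{k+\beta}]$, where $\beta$ is the cycle rank of the interior graph.

For almost all edge weights no limit is needed, and the eigenpairs of Morse index $k-1$ are in bijection with the smooth saddle points of $\mathcal E_{p,k}$. For such weights on a tree, the uniqueness known for $k=1$ holds for every $k$. On any interior graph with a cycle, it fails for an open set of weights. We also compute the linearization of the gradient flow of [6] at every smooth saddle point with positive weights. After a rescaling of time, its eigenvalues belong to $\{-2/p,-1,-2(p-1)/p\}$, regardless of the graph, the index and the spectral gaps. The resulting convergence statements are local.

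Several ingredients have precedents. The relation between linear and Morse indices is from [6]. The comparison of min-max levels with Morse indices is classical [3], and [7, Theorem A.4] bounds the variational index in terms of the linear one for $p>2$. Our localization lemma is a nodal count argument of the kind developed in [5, 8, 15]. The transversality method goes back to Uhlenbeck [16]. Generic properties of linear graph Laplacians are studied in [13, 14], and generic nondegeneracy for weighted complete graphs with $p>2$ is contained in [4].

## 2. Preliminaries and Notation

Let $\mathcal G=(V,E,\omega)$ be a finite simple graph with positive edge weights and a possibly empty boundary $B\subset V$. The *interior graph*, induced by $I=V\setminus B$, is always assumed connected. We discard the edges with both ends in $B$ and orient each remaining edge once. Let $E_I$ be the set of edges with both ends in $I$, and put
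$$N=|I|,\qquad M=|E|\ge1,\qquad \beta=|E_I|-N+1 .$$
Functions on $I$ are extended by zero to $B$. For $e=(u,v)$ set $(Df)_e=f_v-f_u$ and $(\nabla f)_e=\omega_e(Df)_e$. Products, quotients and powers of vectors are entrywise. Throughout,
$$1<p<\infty,\quad p\neq2,\qquad p'=\frac p{p-1},\qquad r=\frac p{p-2},\qquad \phi(t)=|t|^{p-1}\operatorname{sign}t .$$
Note that $|r|>1$.

For positive vectors $w\in\mathbb R^E$ and $\rho\in\mathbb R^I$, consider the equation
$$D^T\big(w\,\phi(Df)\big)=\Lambda\,\rho\,\phi(f),\qquad f\ne0. \tag{2.1}$$
Its solutions are the critical values and points of the $C^1$ function
$$\mathcal R(f)=\frac{\sum_e w_e|(Df)_e|^p}{\sum_u\rho_u|f_u|^p}$$
on the projective space $\mathbb P$ of $\mathbb R^I$. The $p$-Laplacian $\Delta_p$ and its quotient $\mathcal R_p$ correspond to $(w,\rho)=(\omega^p,1)$.

An *eigenpair* will always be a solution $(\Lambda,f)$ with $\Lambda>0$, and proportional eigenfunctions are identified. This excludes only the constant function, when no edge meets $B$. Accordingly, $k\in\{1,\dots,N\}$ is called *admissible* unless $k=1$ and no edge meets $B$. We will use the following compactness property.

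**(C)** If $(w_n,\rho_n)$ converges to a positive pair $(w,\rho)$, then any sequence of eigenpairs for $(w_n,\rho_n)$ has a subsequence converging in $\mathbb R\times\mathbb P$ to an eigenpair for $(w,\rho)$.

Only the positivity of the limit eigenvalue needs comment. A zero limit would give $Df=0$, which is impossible if an edge meets $B$. Otherwise, summing (2.1) gives $\sum\rho_n\phi(f_n)=0$, which excludes a constant limit.

We define the variational eigenvalues by the homological min-max principle with $\mathbb Z_2$ coefficients (compare [3, 18]):
$$\Lambda_k=\inf\big\{t:\ H_{k-1}(\{\mathcal R\le t\})\to H_{k-1}(\mathbb P)\text{ is nonzero}\big\},\qquad 1\le k\le N .$$
We set $\Lambda_j=0$ for $j\le0$ and $\Lambda_j=\infty$ for $j>N$. These numbers have two standard properties.

**(V1)** If $\mathcal R\le t$ on a subspace of dimension at least $k$, then $\Lambda_k\le t$. If $\mathcal R\ge t$ on a subspace of codimension at most $k-1$, then $\Lambda_k\ge t$.

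**(V2)** $\Lambda_k$ is continuous in $(w,\rho)$.

For (V1), a projective subspace of dimension $k-1$ generates $H_{k-1}(\mathbb P)$, and the complement of one of codimension $c$ deformation retracts onto $\mathbb{RP}^{c-1}$. Property (V2) holds because $\mathcal R$ depends continuously on $(w,\rho)$ in the uniform norm. By (V1), $\Lambda_1=\min\mathcal R$, and $\Lambda_k>0$ for admissible $k$. Finally, when an edge meets $B$, the eigenfunction of $\Delta_p$ for $\Lambda_1$ is unique [9].

## 3. Nondegenerate Eigenpairs of the $p$-Laplacian Eigenvalue Problem

In this section we show that nondegenerate eigenpairs approximate all the others and that they are generic. We then locate them in the variational spectrum.

Call an eigenpair of (2.1) *regular* if neither $f$ nor $Df$ has a zero entry. If it is regular, or if $p>2$, define
$$Q=D^T\operatorname{diag}\big(w|Df|^{p-2}\big)D-\Lambda\operatorname{diag}\big(\rho|f|^{p-2}\big).$$
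Then $Qf=0$, and the Hessian of $\mathcal R$ at $f$ is $p(p-1)Q/\sum\rho|f|^p$. Hence the Morse indices $\mathcal{MI}_f(\mathcal R)$ and $\mathcal{MI}_f(-\mathcal R)$ equal the numbers $n_-(Q)$ and $n_+(Q)$ of negative and positive eigenvalues of $Q$, as in [6, Proposition 3.4].

**Definition 3.1.** An eigenpair is *nondegenerate* if it is regular and $\operatorname{Ker}Q=\mathbb Rf$. Its *linear index* is $1+n_-(Q)$.

This index is admissible, since $Q$ is negative on the constants when no edge meets $B$. Restrict $f$ to the unit sphere. At a regular eigenpair, the differential of (2.1) with respect to $(\Lambda,f)$ has range
$$\operatorname{Im}Q+\mathbb R\,\rho\phi(f). \tag{3.1}$$
Since $\operatorname{Im}Q\subset f^\perp$ and $\langle\rho\phi(f),f\rangle>0$, this differential is invertible exactly when the eigenpair is nondegenerate. Thus a nondegenerate eigenpair is isolated, and it persists with the same index under small changes of the weights.

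At a regular eigenpair, the matrix $\operatorname{diag}(f)\,Q\operatorname{diag}(f)$ has zero row sums. Therefore, for every $\zeta\in\mathbb R^I$,
$$\langle f\zeta,Q(f\zeta)\rangle=\sum_{e=(u,v)\in E_I}c_e(\zeta_u-\zeta_v)^2,\qquad c_e=w_e|(Df)_e|^{p-2}f_uf_v . \tag{3.2}$$

**Proposition 3.2.** *Every eigenpair for $(w,\rho)$ is a limit of nondegenerate eigenpairs for weights $(w_n,\rho_n)\to(w,\rho)$.*

*Proof.* Suppose first that $Z=\{u\in I:f_u=0\}$ is not empty. Let $U=I\setminus Z$, let $Z_1$ be the set of nodes of $Z$ with a neighbour in $U$, and let $Z_0=Z\setminus Z_1$. By connectedness, $|Z_0|<|Z|$. Extending functions on $Z$ by zero, consider the map
$$\mathbb R^Z\to\mathbb R^{Z_0},\qquad h\mapsto\big(D^T(w\phi(Dh))-\Lambda\rho\phi(h)\big)\big|_{Z_0}.$$
It is odd and continuous, so by the Borsuk–Ulam theorem it vanishes at some $h\neq0$.

Put $f_\varepsilon=f+\varepsilon h$. The function $f$ vanishes on $Z_0$ and on all its neighbours. By homogeneity, $f_\varepsilon$ therefore satisfies (2.1) on $Z_0$. At the other nodes its residual is $o(1)$ as $\varepsilon\to0$.

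For each $u\in Z_1$ choose an edge $e_u$ joining $u$ to $U$. Since $(Df)_{e_u}\ne0$, a change of $w_{e_u}$ by $o(1)$ cancels the residual at $u$, and it affects no other node of $Z$. Next, since $\Lambda\phi(f_u)\neq0$ on $U$, a change of $\rho|_U$ by $o(1)$ cancels the residuals on $U$. We have approximated $(\Lambda,f)$ by eigenpairs with fewer zeros. By induction, we may assume that $f$ has no zeros.

In that case, any $(\tilde w,\tilde f)$ near $(w,f)$ solves (2.1) with the same $\Lambda$ and with
$$\tilde\rho=\frac{D^T(\tilde w\,\phi(D\tilde f))}{\Lambda\,\phi(\tilde f)},$$
which is near $\rho$. Choose $\tilde f$ so that $D\tilde f$ has no zero entry. By (3.2) and the matrix-tree theorem, nondegeneracy means that $\sum_T\prod_{e\in T}c_e\neq0$, where $T$ runs over the spanning trees of the interior graph. For fixed $\tilde f$ this sum is a nonzero polynomial in $\tilde w$. It is therefore nonzero at points arbitrarily close to $w$. ∎

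The next result uses only the edge weights. Its proof is given in Appendix A.

**Proposition 3.3.** *There is an open set $\mathcal O\subset(0,\infty)^E$ of full measure such that, for $\omega\in\mathcal O$, the operator $\Delta_p$ has finitely many eigenpairs, all nondegenerate. For $\omega\in\mathcal O$ and each admissible $k$, one of them has eigenvalue $\Lambda_k$ and linear index $k$.*

**Lemma 3.4.** *A nondegenerate eigenpair of (2.1) with linear index $k$ satisfies $\Lambda_{k-\beta}\le\Lambda\le\Lambda_{k+\beta}$. If $k=1$, then $\Lambda=\Lambda_1$.*

*Proof.* Let $s$ be the number of edges of $E_I$ on which $f$ changes sign. Let $W_+$ consist of the functions $f\zeta$ with $\zeta_u=\zeta_v$ on each of these edges. Let $W_-$ consist of those with $\zeta_u=\zeta_v$ on each of the other edges of $E_I$. Then
$$\operatorname{codim}W_+\le s,\qquad \dim W_-\ge N-(|E_I|-s)=s+1-\beta .$$
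By (3.2), $Q$ is nonnegative on $W_+$ and nonpositive on $W_-$. Hence $k-1\le s$ and $k\ge s+1-\beta$, which gives
$$\operatorname{codim}W_+\le k+\beta-1,\qquad\dim W_-\ge k-\beta . \tag{3.3}$$

For $g=f\zeta$, testing (2.1) with $f|\zeta|^p$ yields the Picone-type identity
$$\sum_e w_e|(Dg)_e|^p-\Lambda\sum_u\rho_u|g_u|^p=\sum_{e=(u,v)\in E_I}w_e|(Df)_e|^p\,P_e,$$
where
$$P_e=|t_e\zeta_v+(1-t_e)\zeta_u|^p-t_e|\zeta_v|^p-(1-t_e)|\zeta_u|^p,\qquad t_e=\frac{f_v}{f_v-f_u}.$$
The edges meeting $B$ contribute zero, and $P_e=0$ if $\zeta_u=\zeta_v$. If $f$ changes sign on $e$, then $t_e\in(0,1)$ and convexity gives $P_e\le0$. Otherwise $t_e\notin[0,1]$ and convexity gives $P_e\ge0$. Thus $\mathcal R\ge\Lambda$ on $W_+$ and $\mathcal R\le\Lambda$ on $W_-$. The first claim follows from (3.3) and (V1).

If $k=1$, then $Q$ is positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem $f$ has constant sign. So $W_+=\mathbb R^I$ and $\Lambda=\min\mathcal R$. ∎

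## 4. Nonlinear Eigenpairs as Limiting Saddle Points of the Energy Functions

For positive weights $z=(\mu,\nu)\in\mathbb R^E\times\mathbb R^I$, let $\lambda_k(z)$ be the $k$-th smallest eigenvalue of
$$\Delta_\mu f:=\nabla^T(\mu\nabla f)=\lambda\,\nu f .$$
For admissible $k$, the energy function of [6] is
$$\mathcal E_{p,k}(\mu,\nu)=\frac1{\lambda_k(\mu,\nu)}+\frac1r\sum_{e\in E}\mu_e^r-\frac1r\sum_{u\in I}\nu_u^r .$$
We use the same formula for $1<p<2$.

Let $\Omega_k$ be the open set of positive weights at which $\lambda=\lambda_k$ is simple. On $\Omega_k$ the energy is smooth [11]. Normalize the eigenvector by $\sum\mu|\nabla f|^2=1$, so that $\sum\nu f^2=1/\lambda$. First-order perturbation theory gives
$$\partial_\mu\mathcal E_{p,k}=\mu^{r-1}(1-X),\qquad\partial_\nu\mathcal E_{p,k}=\nu^{r-1}(Y-1),$$
where
$$X=\frac{|\nabla f|^2}{\lambda\,\mu^{r-1}},\qquad Y=\frac{f^2}{\nu^{r-1}} . \tag{4.1}$$
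Thus $X-1$ and $Y-1$ measure the gradient of the energy relative to the gradient of its mass terms.

**Definition 4.1.** A *smooth saddle point* of $\mathcal E_{p,k}$ is a critical point in $\Omega_k$. A sequence $z_n\in\Omega_k$ is *stationary* if $X(z_n)\to1$ and $Y(z_n)\to1$. A point $z\in[0,\infty]^E\times[0,\infty]^I$ is a *limiting saddle point at level $c$* if some stationary sequence satisfies $z_n\to z$ and $\mathcal E_{p,k}(z_n)\to c$.

Theorem 4.5 justifies the word "saddle". To an eigenpair of $\Delta_p$, scaled so that $\|f\|_p^p=\Lambda^{-2/p}$, we associate the weights
$$z(\Lambda,f)=\big(\Lambda^{-1/r}|\nabla f|^{p-2},\ |f|^{p-2}\big),$$
with $0^{p-2}=\infty$ if $p<2$.

We now state and discuss the results. The proofs follow in the subsections. The first theorem makes no assumption of differentiability or genericity.

**Theorem 4.2.** *Let $p\in(1,\infty)\setminus\{2\}$, let $\omega$ be any positive edge weight, and let $k$ be admissible.*

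1. *Every stationary sequence of $\mathcal E_{p,k}$ has a subsequence converging to a limiting saddle point. Every limiting saddle point equals $z(\Lambda,f)$ for an eigenpair of $\Delta_p$. Its level is $\Lambda^{-2/p}$, and*
$$\Lambda_{k-\beta}\le\Lambda\le\Lambda_{k+\beta}. \tag{4.2}$$
*If $p>2$, then also $\mathcal{MI}_f(\mathcal R_p)\le k-1$ and $\mathcal{MI}_f(-\mathcal R_p)\le N-k$.*
2. *For every eigenpair of $\Delta_p$, the point $z(\Lambda,f)$ is a limiting saddle point of $\mathcal E_{p,j}$ for some admissible $j$.*
3. *$\mathcal E_{p,k}$ has a limiting saddle point at level $\Lambda_k^{-2/p}$.*
4. *If an edge meets $B$, then $\mathcal E_{p,1}$ has exactly one limiting saddle point, which corresponds to the first eigenpair.*

For $p>2$, a differentiable saddle point of $\mathcal E_{p,k}$ in the sense of [6] may have zero entries. By [6, Theorem 4.1] and its proof, it equals $z(\Lambda,f)$ for an eigenpair with Morse indices $k-1$ and $N-k$. Parts 1 and 2 then force $j=k$, so it is a limiting saddle point of $\mathcal E_{p,k}$.

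The second theorem shows that differentiability holds for almost all edge weights.

**Theorem 4.3.** *Let $\omega$ belong to the open set $\mathcal O$ of full measure from Proposition 3.3, and let $k$ be admissible. Every limiting saddle point of $\mathcal E_{p,k}$ is a smooth saddle point. The map $(\Lambda,f)\mapsto z(\Lambda,f)$ is a bijection from the eigenpairs of Morse index $k-1$ onto these points. They are finite in number, and one of them has level $\Lambda_k^{-2/p}$.*

The third theorem determines the graphs on which uniqueness extends to every index.

**Theorem 4.4.** *If the interior graph is a tree and $k$ is admissible, then all limiting saddle points of $\mathcal E_{p,k}$ have level $\Lambda_k^{-2/p}$, for every $\omega$. For $\omega\in\mathcal O$ there is exactly one.*

*If the interior graph contains a cycle, then for a nonempty open set of weights $\omega$ the function $\mathcal E_{p,k}$ has smooth saddle points at two different levels. Here $k=3$ if $p>2$, and $k=2$ if $p<2$.*

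The last theorem concerns the flow
$$\dot\mu=\tfrac1r\,\mu\,(X-1),\qquad\dot\nu=\tfrac1r\,\nu\,(Y-1) \tag{4.3}$$
and its explicit Euler map $\mathcal T_\theta$ with step $\theta>0$. For $p>2$, the map $\mathcal T_\theta$ is the iteration of [6] with time step $\tau=\theta/r$ and without regularization.

**Theorem 4.5.** *Let $z$ be a smooth saddle point of $\mathcal E_{p,k}$, for any $\omega$ and any admissible $k$.*

1. *The Jacobian of (4.3) at $z$ has eigenvalues $-2/p$, $-1$ and $-2/p'$, with algebraic multiplicities $M-1$, $2$ and $N-1$. In particular, $z$ is locally exponentially stable.*
2. *The Hessian of $\mathcal E_{p,k}$ at $z$ is invertible. If $p>2$, it has $M$ positive and $N$ negative eigenvalues. If $p<2$, the two counts are exchanged.*
3. *If $0<\theta<\min\{p,p'\}$, the iterates of $\mathcal T_\theta$ converge locally to $z$, with asymptotic factor at most $\max\{|1-2\theta/p|,\,|1-2\theta/p'|\}$. For $\theta=1$ this bound is $|p-2|/p$. If $M,N\ge2$ and $\theta>\min\{p,p'\}$, then $z$ is unstable for $\mathcal T_\theta$.*
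4. *The iterates of $\mathcal T_{p/2}\circ\mathcal T_{p'/2}\circ\mathcal T_1\circ\mathcal T_1$ converge locally quadratically to $z$.*

Two other notions of saddle point are natural. For the classical one, the differentiability hypothesis of [6, Theorem 4.1] turns out to be redundant. The proof is in Appendix A.

**Proposition 4.6.** *Let $p>2$ and extend $\mathcal E_{p,k}$ to nonnegative weights as in [6]. Suppose that $0<\lambda_k(\mu,\nu)<\infty$, that $\mu$ locally minimizes $\mathcal E_{p,k}(\cdot,\nu)$, and that $\nu$ locally maximizes $\mathcal E_{p,k}(\mu,\cdot)$. Then $\mathcal E_{p,k}$ is differentiable at $(\mu,\nu)$.*

Classical saddle points therefore miss some eigenpairs, such as the ground state in [6, Figure 1]. The max-min notion used there for $k=1$ has a different defect.

**Remark 4.7.** Let $p>2$, and consider a path with four nodes, its two ends in $B$, and $\omega=(1,\varepsilon,1)$. Given $\nu\ne0$, some internal node $u$ has $\nu_u\le2^{-1/r}\|\nu\|_r$. Let $e$ be the boundary edge at $u$, and let positive weights $\mu$ with $\|\mu\|_r=\|\nu\|_r$ concentrate on $e$. The mass terms cancel and $1/\lambda_2\le\nu_u/\mu_e$. Hence
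$$\sup_{\nu\neq0}\inf_\mu\mathcal E_{p,2}\le2^{-1/r}<1 .$$
Every eigenvalue of $\Delta_p$ is at most $1+2^{p-1}\varepsilon^p$. So, for small $\varepsilon$, the max-min value is not the level of any eigenpair.

### 4.1. The Correspondence between Saddle Points and Eigenpairs

The following lemma identifies an approximate saddle point with an exact eigenpair for nearby weights.

**Lemma 4.8.** *Let $x\in\mathbb R^E$ and $y\in\mathbb R^I$ be positive, and put $w=\omega^px^{1-p/2}$ and $\rho=y^{1-p/2}$. The points of $\Omega_k$ with $(X,Y)=(x,y)$ are in bijection with the nondegenerate eigenpairs of (2.1) of linear index $k$. With the scaling $\sum\rho|f|^p=\Lambda^{-2/p}$, the bijection is given by*
$$\lambda=\Lambda^{2/p},\qquad\mu=(\lambda x)^{1-p/2}|\nabla f|^{p-2},\qquad\nu=y^{1-p/2}|f|^{p-2}, \tag{4.4}$$
*and $(\lambda,f)$ is the normalized $k$-th linear eigenpair at $(\mu,\nu)$.*

*Proof.* Since $r-1=2/(p-2)$, the formulas for $\mu$ and $\nu$ in (4.4) are equivalent to (4.1) with $(X,Y)=(x,y)$. In both settings $f$ and $\nabla f$ have no zero entries. Under (4.4),
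$$Q=\lambda^{p/2-1}\big(\Delta_\mu-\lambda\operatorname{diag}\nu\big),\qquad\sum\rho|f|^p=\sum\nu f^2 .$$
Equation (2.1) reads $Qf=0$, so it is equivalent to the linear eigenvalue equation. The conditions $\operatorname{Ker}Q=\mathbb Rf$ and $n_-(Q)=k-1$ say that $\lambda$ is simple and is the $k$-th eigenvalue. The second identity matches the two normalizations. ∎

In this situation we also have
$$\sum_e\mu_e^r=\frac1\lambda\sum_e\frac{\mu_e|(\nabla f)_e|^2}{x_e},\qquad\sum_u\nu_u^r=\sum_u\frac{\nu_uf_u^2}{y_u}.$$
Along a stationary sequence both sums are $\lambda^{-1}(1+o(1))$. Therefore
$$\mathcal E_{p,k}(z_n)=\lambda_k(z_n)^{-1}(1+o(1)). \tag{4.5}$$

*Proof of Theorem 4.2.* By Lemma 4.8, stationary sequences of $\mathcal E_{p,k}$ correspond, for large $n$, to sequences $(\Lambda^{(n)},f_n)$ of nondegenerate eigenpairs of linear index $k$ for weights $(w_n,\rho_n)\to(\omega^p,1)$. All such weights can occur, because $p\ne2$. By (C), a subsequence converges to an eigenpair $(\Lambda,f)$ of $\Delta_p$. Along it, (4.4) and (4.5) give
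$$z_n\to z(\Lambda,f),\qquad\mathcal E_{p,k}(z_n)\to\Lambda^{-2/p}.$$
Lemma 3.4 and (V2) give (4.2). If $p>2$, the matrices $Q_n$ converge to $Q$, and the Morse bounds follow from the lower semicontinuity of $n_-$ and $n_+$. This proves part 1.

For part 2, take the approximating sequence of Proposition 3.2. Pass to a subsequence with constant linear index $j$, and apply the same correspondence.

For part 3, choose $\omega_n\in\mathcal O$ converging to $\omega$. Proposition 3.3 provides nondegenerate eigenpairs of linear index $k$ for $(\omega_n^p,1)$, at the $k$-th variational eigenvalue of these weights. By (V2), the associated stationary sequence has limit level $\Lambda_k^{-2/p}$.

For $k=1$, Lemma 3.4 and (V2) show that every limit eigenpair has $\Lambda=\Lambda_1$. Part 4 follows from part 3 and the uniqueness of the first eigenfunction. ∎

The proof of (4.2) uses only (V1) and (V2). It therefore applies also to the variational eigenvalues defined by the Krasnoselskii genus.

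*Proof of Theorem 4.3.* For $\omega\in\mathcal O$, the limit eigenpair in the preceding proof is nondegenerate. Hence $Q_n\to Q$ also for $p<2$, and the limit has linear index $k$. All the claims now follow from Proposition 3.3 and from Lemma 4.8 with $x=y=1$. ∎

### 4.2. From Trees to Graphs with Cycles

*Proof of Theorem 4.4.* If $\beta=0$, the level is determined by (4.2). Let $\omega\in\mathcal O$, so that eigenfunctions have no zeros, and root the interior tree. The equation at a node $u$ is
$$\sum_{v\sim u}\omega_{uv}^p\,\phi(1-f_v/f_u)=\Lambda .$$
Since $\phi$ is injective, induction from the leaves shows that $\Lambda$ determines the ratio $f_{\mathrm{parent}(u)}/f_u$ at every node other than the root. So $\Lambda_k$ has only one eigenfunction, and Theorem 4.3 gives exactly one saddle point.

Now suppose that there is a cycle. We construct weights $w=\omega^p$ with a nondegenerate eigenpair $(1,f)$ of linear index $k$ such that $\Lambda_k\neq1$.

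*The partition.* Choose a node $v$ on a cycle, and let $u_1,u_2$ be its neighbours on that cycle. After removing $v$ from the interior graph, let $C$ be the component containing $u_1$ and $u_2$. Take a spanning tree of $C$ and delete an edge $e_0$ on its path from $u_1$ to $u_2$. This leaves two trees, on node sets $A_1\ni u_1$ and $A_2\ni u_2$. The set $A_3=I\setminus C$ contains $v$ and is connected, so it also has a spanning tree.

Let $T_0$ be the union of these three trees, and let $e_i=(v,u_i)$ for $i=1,2$. Then $T=T_0\cup\{e_1,e_2\}$ is a spanning tree of $I$, which we orient away from $v$. Fix an injective function $d:I\to\mathbb N$ that increases along its edges.

*The eigenpair.* Fix $\gamma>0$. For small $\varepsilon>0$, set $w_{e_0}=\gamma$, and set $w_e=\varepsilon$ on all other edges outside $T$. Define
$$f=1+\varepsilon d\ \text{ on }C,\qquad f=-a(1+\varepsilon d)\ \text{ on }A_3 .$$
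Let $b_u$ be the number of boundary neighbours of $u$. We determine $a>0$ from the equation $\sum_u(1-\varepsilon b_u)\phi(f_u)=0$, which is linear in $a^{p-1}$. As $\varepsilon\to0$, we have $a\to a_0=(|C|/|A_3|)^{1/(p-1)}$.

By this choice, the vector
$$q=\phi(f)-D^T\big(\mathbf 1_{E\setminus T}\,w\,\phi(Df)\big)$$
has zero sum. Hence $q=D^TJ$ with $J$ supported on $T$, where $J_e$ is the sum of $q$ over the subtree below $e$. Each such subtree lies in a single $A_i$. Moreover, $q\to1$ on $C$ and $q\to-a_0^{p-1}$ on $A_3$. So each $J_e$ has a nonzero limit, of the same sign as $(Df)_e$.

Set $w_e=J_e/\phi((Df)_e)>0$ on $T$. Then $(1,f)$ is a regular eigenpair. As $\varepsilon\to0$, we have $w_e\to\infty$ on $T_0$, and $w_{e_i}\to|A_i|(1+a_0)^{1-p}$ for $i=1,2$. The coefficients in (3.2) behave as follows:

- $c_e\to+\infty$ on $T_0$;
- $c_{e_1}$ and $c_{e_2}$ have finite negative limits;
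- $c_{e_0}$ is positive and of exact order $\varepsilon^{p-2}$;
- all the others are $O(\varepsilon+\varepsilon^{p-1})$.

*The case $p>2$.* Here $c_{e_0}\to0$. For small $\varepsilon$, the form (3.2) is negative definite on the span of $\mathbf 1_{A_1}$ and $\mathbf 1_{A_2}$. It is positive definite on the space $\{\zeta_v=\zeta_{u_1}=\zeta_{u_2}=0\}$, of dimension $N-3$. The constants lie in its kernel. Thus the eigenpair is nondegenerate, with linear index 3.

The forest $T_0\cup\{e_0\}$ has two components, containing $v$ and $u_1$ respectively. So there is $\kappa>0$, independent of $\varepsilon$ and $\gamma$, such that
$$\sum_{e\in T_0\cup\{e_0\}}|(Dg)_e|^p\ge\kappa\|g\|_p^p\qquad\text{whenever }g_v=g_{u_1}=0 .$$
With $\gamma=2/\kappa$ and $\varepsilon$ small, (V1) gives $\Lambda_3\ge2$.

*The case $p<2$.* Here $c_{e_0}\to+\infty$. For small $\varepsilon$, the form (3.2) is negative at $\mathbf 1_C$ and positive definite on $\{\zeta_v=\zeta_{u_1}=0\}$. Thus the eigenpair is nondegenerate, with linear index 2. On the span of $\mathbf 1_{A_1}$ and $\mathbf 1_{A_2}$ we have
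$$\mathcal R_p\le(1+a_0)^{1-p}+2^{p-1}\gamma+o(1).$$
Choosing first $\gamma$ and then $\varepsilon$ small, (V1) gives $\Lambda_2<1$.

In both cases, the nondegenerate eigenpair persists for nearby weights, and by (V2) its eigenvalue remains different from $\Lambda_k$. We intersect this neighbourhood with $\mathcal O$ and apply Theorem 4.3. ∎

### 4.3. Convergence to the saddle points

The linearization can be found without differentiating an eigenvector. The idea is to write the weights in terms of a node function and an edge flux.

*Proof of Theorem 4.5.* We work in the coordinates $(\log\mu,\log\nu)$. Near $z$, (4.1) gives
$$(\log X,\log Y)=\Psi-r(\log\mu,\log\nu),\qquad\Psi=\Big(\log\frac{\mu|\nabla f|^2}{\lambda},\ \log(\nu f^2)\Big).$$
Let $K$ be the differential of $\Psi$ at $z$. Since $X=Y=1$ there, the Jacobian of (4.3) is $A=K/r-\mathrm{Id}$.

Let $(\lambda,f)$ be the normalized linear eigenpair at $z$, and put $J=\mu\nabla f$. Then $\nabla^TJ=\lambda\nu f$ and $\langle J,\nabla f\rangle=1$. For $(g,G)$ near $(f,J)$ with $\langle G,\nabla g\rangle=1$, consider the positive weights
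$$\tilde\mu=\frac G{\nabla g},\qquad\tilde\nu=\frac{\nabla^TG}{\lambda g}. \tag{4.6}$$
By construction, $(\lambda,g)$ is a normalized linear eigenpair for these weights. By simplicity and continuity, it is the $k$-th one. Hence
$$\Psi(\tilde\mu,\tilde\nu)=\Big(\log\frac{G\,\nabla g}\lambda,\ \log\frac{g\,\nabla^TG}\lambda\Big). \tag{4.7}$$

We now exhibit three invariant subspaces of $K$.

- Take $g=f$ and $G=J+tj$, with $\langle j,\nabla f\rangle=0$. The logarithm of (4.6) and the right side of (4.7) have the same derivative at $t=0$, namely $(j/J,\ \nabla^Tj/\nabla^TJ)$. So $K=\mathrm{Id}$ on a subspace of dimension $M-1$.
- Take $G=J$ and $g=f+th$, with $\langle\nabla^TJ,h\rangle=0$. The logarithm of (4.6) has derivative $-(\nabla h/\nabla f,\ h/f)$, and (4.7) has the opposite derivative. So $K=-\mathrm{Id}$ on a subspace of dimension $N-1$.
- Multiply $\mu$ by $e^a$ and $\nu$ by $e^b$. Then $\mu|\nabla f|^2$ is unchanged, while $1/\lambda$ and $\nu f^2$ are multiplied by $e^{b-a}$. So $K(a\mathbf 1,b\mathbf 1)=(b-a)(\mathbf 1,\mathbf 1)$, and $K^2=0$ on this plane.

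These subspaces belong to distinct eigenvalues, and their dimensions add up to $M+N$. They therefore decompose the whole space. Since $1/r-1=-2/p$ and $-1/r-1=-2/p'$, part 1 follows. We also obtain
$$\big(\mathrm{Id}+\tfrac p2A\big)\big(\mathrm{Id}+\tfrac{p'}2A\big)(\mathrm{Id}+A)^2=0 . \tag{4.8}$$

In the same coordinates, the gradient of the energy is $(\mu^r(1-X),\ \nu^r(Y-1))$. Its Hessian at $z$ is therefore $S(r\,\mathrm{Id}-K)$, with $S=\operatorname{diag}(\mu^r,-\nu^r)$. In particular, $SK$ is symmetric. For $t\in[0,1]$, the symmetric matrices $S(r\,\mathrm{Id}-tK)$ are invertible, because $|r|>1$. They all have the inertia of $rS$, which proves part 2.

The map $\mathcal T_\theta$ is smooth near $z$, fixes $z$, and has differential $\mathrm{Id}+\theta A$ there. Its eigenvalues are $1-2\theta/p$, $1-2\theta/p'$ and their mean $1-\theta$, with the multiplicities of part 1. This proves part 3.

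Finally, by (4.8), the composition in part 4 has zero differential at $z$. Taylor's formula gives quadratic convergence. ∎

For $p>2$, the threshold for the time step of [6] is thus $\tau=(p-2)/(p-1)$. The existence of special steps depending only on $p$ parallels a classical fact in $\ell^p$ approximation, where suitably damped reweighted least squares coincides with Newton's method [10].

## 5. Conclusions

For $p\ne2$, the limiting saddle points of the spectral energy functions describe the whole positive spectrum of the graph $p$-Laplacian, and the $k$-th function captures $\Lambda_k$. For almost all edge weights, every eigenpair with positive eigenvalue attracts the corresponding flow from an open set of initial weights.

Some questions remain open. We have not proved global convergence, nor convergence to a limiting saddle point that is not smooth. Although the asymptotic rates depend only on $p$, the basins of attraction and the constants may depend on the graph. Our existence proof at level $\Lambda_k^{-2/p}$ uses the homological definition of $\Lambda_k$. On a graph with cycles, a positive $k$-th Krasnoselskii eigenvalue is captured by some $\mathcal E_{p,j}$, but we do not claim that $j=k$. The cases $p=1$ and $p=\infty$ are not treated.

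## Appendix A. Technical results

*Proof of Proposition 3.3.* We take $\rho=1$ and use $w=\omega^p$ as the parameter. This change of variable preserves open sets and null sets.

*Step 1: for almost every $w$, all eigenpairs are regular.* Fix $Z\subset I$ and $S\subset E$, not both empty. Consider the eigenpairs for which $Z$ and $S$ are exactly the zero sets of $f$ and $Df$. Since $\Lambda>0$, we may assume that $F=E\setminus S$ is not empty. The flux $J=w\phi(Df)/\Lambda$ is nonzero, is supported on $F$, and satisfies $D^TJ=\phi(f)$. Hence it belongs to the linear space
$$L=\{J\in\mathbb R^F:\ D^TJ=0\text{ on }Z,\quad DD^TJ=0\text{ on }S\}.$$

We claim that $L\ne\mathbb R^F$. Let $A$ be the nonempty set of internal nodes that lie in $Z$ or on an edge of $S$. If no edge of $F$ met $A$, all internal neighbours of $A$ would belong to $A$. Connectedness would then give $A=I$ and $F=\emptyset$. So some $e\in F$ has an endpoint $u\in A$.

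The function $D^T\mathbf 1_{\{e\}}$ is nonzero at $u$. Since the graph is simple, it vanishes at the other end of every edge of $S$ containing $u$. Thus $\mathbf 1_{\{e\}}$ violates one of the conditions defining $L$, which proves the claim.

Scale $f$ so that $\|J\|_2=1$. Then
$$f=\phi^{-1}(D^TJ),\qquad w|_F=\frac{\Lambda J}{\phi(Df)|_F}.$$
The conditions that $f$ be nonzero outside $Z$ and that $Df$ be nonzero on $F$ define an open subset of the unit sphere of $L$. There, $w|_F$ is a smooth function of $(\Lambda,J)$. Its domain has dimension $\dim L<|F|$, so its image is null. Fubini's theorem and a finite union over $(Z,S)$ complete the step.

*Step 2: for almost every $w$, all regular eigenpairs are nondegenerate.* Consider
$$\Phi(w,\Lambda,f)=D^T(w\phi(Df))-\Lambda\phi(f),$$
for $w>0$, $\Lambda>0$, and unit vectors $f$ such that $f$ and $Df$ have no zero entries. This map is smooth. At a zero of $\Phi$, the range of its differential contains $\operatorname{Im}D^T+\operatorname{Im}Q$.

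If an edge meets $B$, then $\operatorname{Im}D^T=\mathbb R^I$. Otherwise $\operatorname{Im}D^T=\mathbf 1^\perp$, and $Q\mathbf 1=-\Lambda|f|^{p-2}$ does not belong to $\mathbf 1^\perp$. In both cases $0$ is a regular value of $\Phi$. By the parametric transversality theorem [12, Chapter 6], $0$ is a regular value of $\Phi(w,\cdot,\cdot)$ for almost every $w$. By (3.1), this means nondegeneracy.

*Step 3: openness and finiteness.* Let $\mathcal O$ be the set of weights for which all eigenpairs are nondegenerate. By Steps 1 and 2 it has full measure. Nondegeneracy is an open condition on the solutions of (2.1), so (C) shows that $\mathcal O$ is open. For $\omega\in\mathcal O$, the eigenpairs are isolated and form a compact set. Hence there are finitely many.

*Step 4: the variational level.* Let $\omega\in\mathcal O$ and $c=\Lambda_k>0$. Choose $\varepsilon\in(0,c)$ so that $[c-\varepsilon,c+\varepsilon]$ contains no critical value other than possibly $c$. By the definition of $\Lambda_k$, the map
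$$H_{k-1}(\{\mathcal R_p\le c-\varepsilon\})\to H_{k-1}(\{\mathcal R_p\le c+\varepsilon\})$$
is not onto. So the relative homology of these two sublevel sets is nonzero in degree $k-1$.

We use two facts from [3, Chapter I, §4]. For a $C^1$ function on a compact manifold with finitely many critical points, this relative homology is the direct sum of the critical groups at level $c$. At a point near which the function is smooth, with nondegenerate Hessian, the critical groups vanish except in the degree equal to the Morse index. Hence some eigenpair at level $c$ has Morse index $k-1$. ∎

*Proof of Proposition 4.6.* For nonnegative weights, the eigenvalues in [6] are those of the pencil $(\Delta_\mu,\operatorname{diag}\nu)$ modulo its common kernel $K_0$, and they take values in $[0,\infty]$. Put $\lambda_0=0$, and put $\lambda_j=\infty$ beyond the last eigenvalue. For $t>0$, the number of eigenvalues in $[0,t)$ is
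$$n(t)=n_-(\Delta_\mu-t\operatorname{diag}\nu).$$
Since $0<\lambda_k<\infty$, both $\mu$ and $\nu$ have a positive entry.

Lower one positive entry of $\mu$ slightly. This rank-one change increases $n(t)$ by at most one, so the new $k$-th eigenvalue is at least $\lambda_{k-1}$. The edge mass strictly decreases, so local minimality forces the new eigenvalue to be smaller than $\lambda_k$. Hence $\lambda_{k-1}<\lambda_k$.

Lower instead one positive entry of $\nu$ slightly. The new $k$-th eigenvalue is at most $\lambda_{k+1}$. The node mass strictly decreases, so local maximality forces the new eigenvalue to exceed $\lambda_k$. Hence $\lambda_k<\lambda_{k+1}$.

Finally, suppose that $h\in K_0$ and $h_u\ne0$, and increase $\nu_u$ by any $\varepsilon>0$. The decomposition $\mathbb R^I=\{g:g_u=0\}\oplus\mathbb Rh$ shows that $n(t)$ increases by exactly one, for every $t>0$. So the $k$-th eigenvalue drops to $\lambda_{k-1}$, while the mass changes by $o(1)$ as $\varepsilon\to0$. This contradicts local maximality.

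Thus $K_0=\{0\}$, and $\lambda_k$ is a simple eigenvalue of a definite pencil. It depends smoothly on the weights. Since $r>1$, the mass terms are differentiable as well. ∎
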